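# Simulating Gaussian Leakage from Polylogarithmically Many Traces with Any Known Additive Noise of Bounded Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Privatization of an entropic secret calls for the best noise distribution, yet implementations usually search only over Gaussians. We bound what this restriction can cost, for all priors and inference criteria at once. Let an arbitrary vector in $\mathbb R^d$ be observed repeatedly through independent additive noise whose law is known and whose covariance is at most $\Sigma$. We prove that $\mathrm{polylog}(d/\gamma)$ observations suffice to produce one observation with $\mathcal N(0,\Sigma)$ noise, up to total variation $\gamma$. No higher moments, density or coordinate structure is assumed. At least $\Omega(\log(d/\gamma)/\log\log(d/\gamma))$ observations can be necessary.

It follows that, for deterministic leakage functions, every adaptive attack against Gaussian noise transfers to every secret-independent noise of the same covariance, with a polylogarithmic factor more traces. The noise law may depend on the queries, and on past answers after a polylogarithmic delay. A multiplicative version covers cryptographically small success rates. The results are information-theoretic: the exponent of the logarithm is large, and the simulator is not claimed to be efficient.

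**Keywords:** PAC Privacy, Optimal Noise, Adaptive Composition, Side-Channel Leakage, Comparison of Experiments

## 1 Introduction

A user who protects a secret $\mathsf x$ by releasing $\mathcal F(\mathsf x)+\mathsf e$ must choose the law of $\mathsf e$. The black-box framework of [1], which builds on PAC Privacy [2], poses this choice as an optimization over noise distributions under a posterior success budget. It assumes a solver for that optimization, and its AES and RSA experiments use Gaussian noise. Zhang and Vorobeychik [3] later proposed optimizing over non-Gaussian laws. This raises the question of how much the larger search can gain.

### 1.1 The Choice of Noise

The answer might be expected to depend on the prior, the leakage function, the inference criterion and the adversary's adaptive strategy. A simulation removes all four dependencies: an adversary who can manufacture Gaussian traces from the available ones can run every attack on Gaussian noise.

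**Problem 1 (Gaussian simulation).** An adversary sees $\mu+N_1,\dots,\mu+N_k$, where $\mu\in\mathbb R^d$ is unknown and the $N_j$ are independent with known laws and covariance at most $\Sigma$. How large must $k$ be for the adversary to output a vector whose law is within total variation $\gamma$ of $\mathcal N(\mu,\Sigma)$, for every $\mu$?

Averaging and adding Gaussian noise gives relative entropy at most $d/(2k)$, so $k=O(d/\gamma^2)$ suffices. A central limit theorem for the average cannot remove the polynomial dependence on $d$. If $N_j$ is uniform on the signed coordinate vectors of length $\sqrt d$, the average has at most $k$ nonzero coordinates. To our knowledge, no bound subpolynomial in $d$ was known for general noise.

### 1.2 Results

We show that $k=O(\log^{91}(d/\gamma))$ always suffices (Theorem 1). We have not optimized the exponent. Some noise requires $k=\Omega(\log(d/\gamma)/\log\log(d/\gamma))$ (Theorem 3).

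For deterministic leakage and secret-independent noise there are two consequences.

- **Adaptive composition.** Suppose Gaussian noise leaves $b$ bits of security against $T$ adaptive queries. Then noise of the same covariance leaves at most $(1+\varepsilon)b+1$ bits against $kT$ queries, where $k=\varepsilon^{-1}\mathrm{polylog}(dT)$ (Theorem 2). The noise law may react to an answer only after $k$ rounds.
- **Noise power.** Suppose one function is leaked at least $\mathrm{polylog}(d/\gamma)$ times with i.i.d. noise. Then Gaussian noise comes within a $\mathrm{polylog}(d/\gamma)$ factor of the least possible power, while raising the posterior success rate by at most $\gamma$ (Corollary 1).

*Remark 1 (Adversarial view).* As in [1], the adversary is computationally unbounded and knows the noise mechanism. The simulator uses only the noise laws and $\Sigma$. It needs no knowledge of the prior, the criterion or $\mathcal F$.

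### 1.3 Techniques Overview

The simulator keeps an estimate $O=\mu+E$ and repeatedly halves a bound $H$ on the relative entropy between $E$ and a Gaussian. Föllmer's representation writes $E$ as an exact Gaussian plus the integral of a drift $u$ of energy at most $2H$. It therefore suffices to estimate this drift with squared error much smaller than $H$, and subtract it.

Fresh samples give noisy views of $E$, because $O-(\mu+N_j)=E-N_j$. The difficulty is that these views have noise of total variance up to $d$, while $H$ may be tiny. We resolve this by cutting a Brownian bridge ending at $E$ into short pieces and viewing each piece through a different $N_j$. On a short piece, the signal is the small drift $u$, and the rest of $E$ acts as fresh Gaussian noise.

Section 3 shows that arbitrary noise added to such weak observations loses information proportional to the energy of the signal, with only logarithmic dependence on $d$. Section 4 turns this into an estimate of $u$.

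## 2 Preliminaries

### 2.1 Statistical Divergence

Logarithms are natural unless marked. The letter $G$ denotes a standard Gaussian vector, and $B$ a standard Brownian motion. If $G$ is independent of $(S,D,C)$, then

$$I(S;D+G\mid C)\le\tfrac12\mathbb E|D|^2.\tag{1}$$

A *Gaussian observation* of $U$ at strength $r$ is $\Gamma_r=rU+B_r$, with $B$ independent of the other variables. Independent observations at strengths $r$ and $r'$ are equivalent to one at strength $r+r'$. Write $\mathrm{mmse}(U\mid C)=\mathbb E|U-\mathbb E[U\mid C]|^2$. The I-MMSE formula [4] gives

$$\tfrac r2\,\mathrm{mmse}(U\mid\Gamma_r,C)\le I(U;\Gamma_r\mid C)\le\tfrac r2\,\mathrm{mmse}(U\mid C).\tag{2}$$

### 2.2 Privacy Definitions

**Definition 1 (Adaptive leakage).** A secret $\mathsf x\sim\mathcal D$ is drawn once. In round $t$ the adversary chooses $\mathsf v_t$ from a countable set and receives $\mathsf o_t=\mathcal F(\mathsf x,\mathsf v_t)+\mathsf e_t\in\mathbb R^d$, where $\mathcal F$ is deterministic. The adversary finally outputs $\hat{\mathsf x}$ and succeeds if $\rho(\hat{\mathsf x},\mathsf x)=1$.

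A noise rule $\mathsf{Alg}$ selects the law of $\mathsf e_t$ from a countable family and samples it with fresh randomness. The rule has *delay* $k$ if this law is determined by $\mathsf v_1,\dots,\mathsf v_t$ and $\mathsf o_1,\dots,\mathsf o_{t-k}$. We write $\delta^{\mathsf{Alg}}_\rho(T)$ for the optimal success rate with $T$ queries.

A rule that ignores the answers, such as i.i.d. noise, has every delay.

### 2.3 Bayesian Analysis Tools

**Lemma 1 (Föllmer drift [5,6]).** *Suppose that $(\theta_r)_{r\le t}$, given $(S,\theta_t)$, is a Brownian bridge from $0$ to $\theta_t$, and that $H=\mathbb E\,\mathrm{KL}(\mathbb P_{\theta_t\mid S}\,\|\,\mathcal N(0,tI))<\infty$. For $r<t$ put*

$$u_r=\frac{\mathbb E[\theta_t\mid S,\theta_r]-\theta_r}{t-r}.$$

*In the filtration $\sigma(S,\theta_{\le r})$, the process $u$ is a martingale and $B_r=\theta_r-\int_0^ru$ is a Brownian motion. Moreover, $\int_0^t\mathbb E|u_r|^2dr=2H$.*

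In particular $\mathbb E|u_r|^2$ is nondecreasing, so it is at most $2H/(t-r)$.

**Lemma 2 (Reverse hypercontractivity [7,8]).** *Let $G,G'$ be independent, $f,g\ge0$, and $p,q\in(0,1)$ with $r^2\le(1-p)(1-q)$. Then*

$$\mathbb E\big[f(rG+\sqrt{1-r^2}\,G')\,g(G)\big]\ge(\mathbb Ef(G)^p)^{1/p}\,(\mathbb Eg(G)^q)^{1/q}.$$

## 3 Weak Observations under Arbitrary Noise

In this section the noises $N,N_j$ are centered, have covariance at most $I$, and are independent of each other and of everything else. Fix $\eta\in(0,1]$ with $1/\eta$ an integer, and set

$$K=\eta^{-4},\qquad\tau=1/K,\qquad\lambda=2+\log_2d,\qquad\sigma=\lambda^2\tau.$$

### 3.1 A Single Observation

Let $U$ take finitely many values. Let its covariance $A$ have trace $v$, positive eigenvalues $a_1\ge a_2\ge\cdots$, and corresponding eigenvectors $e_k$. Put $b_k=a_k/\eta^2$ and $A'=\mathrm{Cov}(U\mid\Gamma_\sigma)$. Define

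$$Q(M)=\sum_kb_k\langle e_k,M(b_kI+M)^{-1}e_k\rangle,\qquad\Delta(U)=v-\mathbb E\,Q(A').$$

The quantity $\Delta(U)$ measures the variance that a weak Gaussian observation either removes or concentrates into much larger eigenvalues. When it is small, additional noise destroys little information.

**Lemma 3 (One weak observation).** *For $Y=U+N+\sqrt K\,G$,*

$$I(U;Y)\ge\frac{\tau v}2-\tau\Big(\eta v+\frac{2\Delta(U)}\eta\Big).$$

Concentration cannot continue indefinitely, because it spends an entropy-like potential. Let $\phi(x)=x\log(1+1/(\sigma x))$ and $\Phi(M)=\operatorname{tr}\phi(M)$.

**Lemma 4 (Potential bound).** *With $v'=\mathrm{mmse}(U\mid\Gamma_\sigma)$ and $v''=\mathrm{mmse}(U\mid\Gamma_{2\sigma})$,*

$$\Delta(U)\le16\eta^2v+(v-v')+2(v'-v'')+\Phi(A)-\mathbb E\Phi(A').$$

### 3.2 Many Observations and Drifting Signals

Call $\eta$ *admissible for $v>0$* if

$$\lambda^2\Big(3+\log\big(1+d/(\eta^4v)\big)\Big)\le1/\eta.\tag{3}$$

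**Proposition 1.** *Let $U$ take finitely many values, with $\mathbb E|U|^2\le v$, and let $\eta$ be admissible for $v$. Let $Y_j=U+N_j+\sqrt K\,G_j$, with all noises independent of $(U,C)$. Then*

$$I(U;Y_1,\dots,Y_K\mid C)\ge I(U;\Gamma_1\mid C)-36\eta v.$$

We need this for a signal that varies slightly in time. Write $\theta(J)$ for the increment of a path over an interval $J$. The *$\eta$-readout* of an interval splits it into $K$ equal parts $J_j$ and reports

$$R=\big(\theta(J_j)/|J_j|-N_j\big)_{j\le K}.$$

**Lemma 5 (Readout).** *Let $\theta_r=\int_0^ru+B_r$ on $[0,h]$, where $h\le1$ and $B$ is independent of $(S,U,C)$. Suppose that $\mathbb E|U|^2\le v$, that $\mathbb E|u_r-U|^2\le\epsilon$ for all $r$, and that $\eta$ is admissible for $hv$. Let $\Gamma_h=hU+B_h$, and let $B'$ be a fresh Brownian motion. Then*

$$I(S;\theta_h+\sqrt\eta\,B'_h\mid C)\le I(S;\Gamma_h\mid C)+\frac{h\epsilon}{2\eta},\tag{4}$$

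$$I(S;R\mid C)\ge I(S;\Gamma_h\mid C)-37\eta hv-\frac{h\epsilon}{2\eta}.\tag{5}$$

## 4 Simulating a Gaussian Trace

### 4.1 One Correction Round

Fix $\gamma\in(0,1/2]$ and set

$$L=\lceil\log_2(2d/\gamma^2)\rceil,\quad m=6000L,\quad s=m^{-6},\quad\mathcal T=\{3s,4s,\dots,1-\tfrac1m-2s\}.$$

Suppose we hold $O=\mu+E$, where $E$ has a known law $\nu$ with

$$\mathrm{KL}(\nu\,\|\,\mathcal N(0,I))\le H,\qquad 2^{-L}d\le H\le d.$$

Draw an independent Brownian bridge $\beta$ from $0$ to $0$ on $[0,1]$, and put $\theta_r=rE+\beta_r$. Let $u$ be its Föllmer drift, with $S$ constant.

We cannot observe $\theta$, but we can compute its readouts from fresh samples $\mu+N_j$:

$$\theta(J)/|J|-N_j=O-(\mu+N_j)+\beta(J)/|J|.$$

For $t\in\mathcal T$, let $C_t$ consist of two groups of readouts:

- the $m^{-13}$-readouts of the consecutive intervals of length $m^{-32}$ that partition $[0,t]$;
- the $m^{-3}$-readouts of $m$ consecutive intervals starting at $t$, of lengths $s,s/2,\dots,2^{1-m}s$.

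The *hint* $\chi_t$ is a Gaussian observation of $u_t$ at strength $2^{-m}s$. It is so weak that the algorithm can replace it by pure noise. Define the function $\psi_t$ by

$$\psi_t(C_t,\chi_t)=\mathbb E[u_t\mid C_t,\chi_t].$$

It depends only on $\nu$ and the noise laws.

**Algorithm 1** Correction Round

1. **Input:** the estimate $O$, the law $\nu$, and fresh samples $\mu+N_j$ with their noise laws.
2. Draw $\beta$ and compute $C_t$ for every $t\in\mathcal T$.
3. Draw independent vectors $\tilde\chi_t\sim\mathcal N(0,2^{-m}sI)$.
4. **Output:** $O-s\sum_{t\in\mathcal T}\psi_t(C_t,\tilde\chi_t)+G/\sqrt{2L}$.

The algorithm uses at most $2m^{90}$ samples, and the law of its output error does not depend on $\mu$.

**Proposition 2 (Drift estimation).** *For $t\in\mathcal T$, put $\epsilon_t=\mathbb E|u_{t+2s}-u_{t-3s}|^2$. Then*

$$\mathrm{mmse}(u_t\mid C_t,\chi_t)\le600H/m+3m^4\epsilon_t.$$

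The first group of readouts leaves little information in a Gaussian observation of $u_t$. The remaining error could still be large but have low entropy. The second group removes such error one scale at a time.

**Proposition 3 (Halving).** *If $E\sim\nu$, the output error of Algorithm 1 is within total variation $\gamma/(2L)$ of a law $\nu'$ satisfying*

$$\mathrm{KL}\big(\nu'\,\big\|\,\mathcal N(0,(1+\tfrac1{2L})I)\big)\le H/2.$$

### 4.2 The Simulation Theorem

**Theorem 1 (Gaussian simulation).** *For $d\ge1$ and $\gamma\in(0,1/2]$ there is an integer $k(d,\gamma)=O(\log^{91}(d/\gamma))$ with the following property. Let $N_1,\dots,N_k$, with $k=k(d,\gamma)$, be independent random vectors in $\mathbb R^d$ with $\mathrm{Cov}(N_j)\preceq\Sigma$. There is a randomized map $\mathsf{Sim}$, depending only on their laws, $\Sigma$ and $\gamma$, such that for every $\mu\in\mathbb R^d$,*

$$\mathrm{TV}\big(\mathsf{Sim}(\mu+N_1,\dots,\mu+N_k),\ \mathcal N(\mu,\Sigma)\big)\le\gamma.$$

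## 5 Adaptive Composition

Fix covariance bounds $\Sigma(\mathsf v)$. Let $\mathsf{Gauss}$ be the rule that answers query $\mathsf v$ with fresh $\mathcal N(0,\Sigma(\mathsf v))$ noise. Theorem 1 holds for every $\mu$, so it applies in every branch of an adaptive interaction.

**Theorem 2 (Transfer of attacks).** *Let $\varepsilon,\gamma\in(0,1]$ and $k=\lceil4/\varepsilon\rceil\,k(d,\gamma/(2T))$. In the model of Definition 1, let $\mathsf{Alg}$ have delay $k$ and always use noise of covariance at most $\Sigma(\mathsf v_t)$. Then, for every prior, criterion $\rho$ and deterministic leakage function,*

$$\delta_\rho^{\mathsf{Alg}}(kT)\ge\max\Big\{\delta_\rho^{\mathsf{Gauss}}(T)-\gamma,\ \ (1-\gamma)\,\delta_\rho^{\mathsf{Gauss}}(T)^{1+\varepsilon}\Big\}.$$

With $\gamma=1/2$, the second bound is the statement about security bits in Section 1.2. The value of $k$ does not grow as the success rate shrinks.

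**Corollary 1 (Near-optimal noise power).** *Let a deterministic $\mathcal F(\mathsf x)$ be leaked $T\ge k=k(d,\gamma)$ times, with i.i.d. secret-independent noise of covariance $\Sigma$. Replacing this noise by $\mathcal N(0,2k\Sigma)$ raises the optimal success rate by at most $\gamma$, for every prior and criterion.*

Applying the corollary to an optimal noise law shows that, in this setting, a search over Gaussian covariances loses at most a factor $2k$ in power and an additive $\gamma$ in success rate.

## 6 Lower Bounds and Additional Related Work

**Theorem 3 (A logarithmic loss is necessary).** *For every $d$ and $\gamma\in(0,1/4]$, some noise of covariance at most $I$ forces every simulator with error $\gamma$ to use*

$$k\ge\frac{\log(d/(4\gamma))}{\log(32\log(d/\gamma))}$$

*samples. For the same noise, there is a leakage function of a uniform secret in $[d]$ such that one standard Gaussian trace identifies the secret with probability at least $1-\gamma$, while $k$ traces under this noise identify it with probability at most $(32\log(d/\gamma))^k/d$.*

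*Remark 2 (Deterministic leakage is needed).* Let $\mathsf x\in\{0,1\}$, and let the leakage be $\sqrt{c\,\mathsf x}\,G'$ with $G'$ fresh in each trace. Under $\mathcal N(0,I)$ noise, the norm of one trace reveals $\mathsf x$ with probability $0.9$ when $c$ is a large multiple of $d^{-1/2}$. Under noise $\sqrt w\,G$, with $w$ uniform on $[0,1]$, the two trace laws are within total variation $c$. The adversary then needs $\Omega(\sqrt d)$ traces.

**Optimality of Gaussian Noise.** Gaussian noise minimizes mutual information for Gaussian inputs under a covariance constraint [9]. It is also the worst noise for network capacity [10], where the code may be redesigned. In differential privacy, its optimality is known for unbiased mean estimation up to logarithmic factors [11], and for Euclidean sensitivity in a high-dimensional limit [12]. Here the signal is arbitrary and cannot be redesigned, and all decision problems are covered together.

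**Comparison of Experiments.** Theorem 1 bounds a deficiency in the sense of Le Cam [13]. The closest constructions we know are those of Lou, Bresler and Pananjady [14], which are efficient and treat specific scalar noise families. The high-dimensional central limit theorems of [15] need polynomially many samples and further assumptions on the law. Lugosi and Mendelson [16] estimate a mean in a general norm with an error governed by a Rademacher average of the noise. When the noise law is known, Theorem 1 gives Gaussian error in every norm from polylogarithmically many samples.

**Sources of the Techniques.** Lemma 3 uses Eldan's stochastic localization [17] with a control matrix, as in [15], and the dyadic bound on triangular truncation [18]. Proposition 1 follows Lindeberg's replacement method. Using Lemma 2 to handle small probabilities follows the approach of [19].

## 7 Conclusion and Future Prospects

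For deterministic leakage and secret-independent noise with polylogarithmic delay, changing the shape of the noise buys at most a polylogarithmic factor in traces. The guarantee is uniform over priors, inference criteria and adaptive strategies.

Three questions remain. The first is the correct power of the logarithm. The second is which noise families admit an efficient simulator. The third is whether the delay can be removed. Rules that recalibrate after every answer, such as those of [1,20], are not covered by Theorem 2.

## A Proof of Lemma 3

Center $U$ and restrict to the range of $A$, with coordinates given by the $e_k$. Discarding the other coordinates of $Y$ can only lower $I(U;Y)$. Write $\Delta=\Delta(U)$.

*Step 1: A control matrix.* For $M\succeq0$ put

$$P(M)=\sum_ke_ke_k^\top\,b_k(b_kI+M)^{-1},$$

so that $Q(M)=\operatorname{tr}(P(M)M)$. We claim that $\|P(M)\|<\lambda$.

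Since $b/(b+c)=\int_0^1\mathbf 1[c<b(1-r)/r]\,dr$, the matrix $P(M)$ is an average of matrices $\sum_ke_ke_k^\top\Pi_k$, where $\Pi_1\succeq\Pi_2\succeq\cdots$ are nested orthogonal projections. Write $\Pi_k=\sum_{l\ge k}D_l$ with mutually orthogonal projections $D_l$.

Dyadic splitting partitions the triangle $\{k\le l\}$ into at most $1+\lceil\log_2d\rceil$ families of rectangles. Within a family, the rectangles have disjoint row sets and disjoint column sets. Each family therefore contributes an operator of norm at most $1$, which proves the claim.

*Step 2: A controlled observation.* On $[0,\tau]$, with fresh Brownian motions $B^1,B^2$, observe

$$dZ_t=\lambda^{-1}P_t(\lambda U\,dt+dB^1_t)+(I-\lambda^{-2}P_tP_t^\top)^{1/2}dB_t^2=P_tU\,dt+dB_t.$$

Here $P_t=P(A_t)$, and $m_t,A_t$ are the mean and covariance of $U$ given $Z_{\le t}$. The finitely many posterior weights solve a stochastic differential equation with smooth coefficients on a simplex, so the process is well defined. The process $B$ is a Brownian motion independent of $U$.

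By the standard filtering equations, $W_t=Z_t-\int_0^tP_rm_r\,dr$ is a Brownian motion generating the same filtration as $Z$, and

$$dm_t=A_tP_t^\top dW_t.$$

The path $Z$ is computed from a Gaussian observation of total strength $\lambda^2\tau=\sigma$ and independent randomness. Hence $A_t\succeq\mathbb E[A'\mid Z_{\le t}]$. The function $Q$ is monotone and concave, because $c\mapsto bc/(b+c)$ is operator monotone and operator concave. Thus

$$\mathbb EQ(A_t)\ge v-\Delta.\tag{6}$$

We have $W_\tau=\tau U+B_\tau-D$, where $D=\int_0^\tau[(I-P_t)(U-m_t)+m_t]\,dt$. The integrand has second moment

$$\mathbb E\sum_k\langle e_k,A_t^3(b_kI+A_t)^{-2}e_k\rangle+v-\mathbb E\operatorname{tr}A_t\le v-\mathbb EQ(A_t)\le\Delta.$$

So $\mathbb E|D|^2\le\tau^2\Delta$.

Realize $Y$ as $U+N+B_\tau/\tau$. With $B'$ fresh, put

$$X=W_\tau+\sqrt\eta\,B'_\tau+\tau N=\tau Y+(\sqrt\eta\,B'_\tau-D).$$

By (1),

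$$I(U;X)\le I(U;Y)+\frac{\tau\Delta}{2\eta}.\tag{7}$$

*Step 3: A subgaussian statistic.* Let $c=\sqrt{(1+\eta)\tau}$ and $\tilde G=(W_\tau+\sqrt\eta\,B'_\tau)/c$. This vector is standard Gaussian and independent of $N$, and $X=c\tilde G+\tau N$. Define

$$\xi_i=\mathbb E[\tilde G_i\mid X_i,X_{i+1},\dots].$$

Since $\tilde G_i$ is independent of $X_{>i}$, Jensen's inequality gives $\mathbb E[e^{y\xi_i}\mid X_{>i}]\le e^{y^2/2}$. Iterating over the coordinates, and comparing $\xi_i$ with the estimator $X_i/c$, we get

$$\mathbb Ee^{\langle y,\xi\rangle}\le e^{|y|^2/2},\qquad\mathbb E(\tilde G_i-\xi_i)^2\le\tau.\tag{8}$$

*Step 4: Its correlation with the signal.* By Itô's isometry and (6),

$$\mathbb E\langle U,\tilde G\rangle=c^{-1}\int_0^\tau\mathbb EQ(A_t)\,dt\ge\sqrt\tau\,(v-\Delta-\eta v/2).$$

Let $\bar U_i$ be the conditional mean of $U_i$ given the coordinate paths $W^{(k)}$, $k\ge i$. The variable $\tilde G_i-\xi_i$ depends only on those paths and on $(B',N)$, which is independent of $(U,W)$. So

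$$\mathbb E[U_i(\tilde G_i-\xi_i)]\le\sqrt{\tau\,\mathbb E\bar U_i^2}.$$

Stochastic integrals against $W^{(k)}$ with $k<i$ are orthogonal to every square-integrable function of the paths with $k\ge i$. Therefore

$$\mathbb E\bar U_i^2\le\sum_{k\ge i}\int_0^\tau\mathbb E(A_tP_t^\top)_{ik}^2\,dt.$$

Column $k$ of $A_tP_t^\top$ is $b_kA_t(b_kI+A_t)^{-1}e_k$. Its squared norm is at most $b_k(A_t)_{kk}/4$. As $b_i\ge b_k$ for $i\le k$, it follows that $\sum_i\mathbb E\bar U_i^2/b_i\le\tau v/4$. By Cauchy–Schwarz,

$$\sum_i\sqrt{\mathbb E\bar U_i^2}\le\sqrt{(v/\eta^2)(\tau v/4)}=\eta v/2.$$

Thus $\mathbb E\langle U,\xi\rangle\ge\sqrt\tau\,(v-\Delta-\eta v)$.

Apply the Donsker–Varadhan inequality to the function $\sqrt\tau\langle U,\xi\rangle-\tau|U|^2/2$. By (8), its exponential moment under the product of the marginals of $U$ and $X$ is at most $1$. Hence

$$I(U;X)\ge\tau v/2-\tau(\Delta+\eta v).$$

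Together with (7), this proves the lemma. ∎

## B Proof of Lemma 4

Work on the range of $A$. Let $A'$ have eigenvalues $y_l$ and eigenvectors $f_l$, and put $w_{kl}=\langle e_k,f_l\rangle^2$. The matrix $w$ is doubly stochastic, and

$$\Delta(U)=v-v'+\mathbb E\sum_{k,l}w_{kl}\frac{y_l^2}{y_l+a_k/\eta^2}.$$

The function $\phi$ is increasing and concave, so $D_\phi(y,x)=\phi(x)+\phi'(x)(y-x)-\phi(y)\ge0$. We claim that

$$\frac{y^2}{y+x/\eta^2}\le16\eta^2y+D_\phi(y,x)+\frac{2\sigma y^2}{1+\sigma y}.\tag{9}$$

If $y\le16x$, the first term suffices. If $y\ge1/\sigma$, the last term is at least $y$. In the remaining case, use $\phi(x)\ge x\phi'(x)$ and $\phi'(x)\ge\log(1+1/(\sigma x))-1$ to obtain

$$D_\phi(y,x)\ge y\Big(\log\frac y{2x}-1\Big)\ge y.$$

This proves (9).

Sum (9) with weights $w_{kl}$ and take expectations. The first term contributes at most $16\eta^2v$. The second contributes

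$$\Phi(A)-\mathbb E\Phi(A')+\operatorname{tr}\big[\phi'(A)(\mathbb EA'-A)\big]\le\Phi(A)-\mathbb E\Phi(A'),$$

because $\mathbb EA'\preceq A$. The best linear estimator gives $v''\le\mathbb E\sum_ly_l/(1+\sigma y_l)$. So the third term contributes at most $2(v'-v'')$. ∎

## C Proof of Proposition 1

Take $\Gamma$ independent of the noises in the $Y_j$, and set

$$J(i,r)=I(U;Y_1,\dots,Y_i,\Gamma_r\mid C).$$

Let $v_i(r)$, $\Phi_i(r)$ and $\Delta_i(r)$ be the expected variance, potential and value of $\Delta$ for the posterior given $(C,Y_{\le i},\Gamma_r)$. By Jensen's inequality,

$$0\le v_i(r)\le v,\qquad0\le\Phi_i(r)\le v\log\big(1+d/(\eta^4v)\big).$$

Apply (2) and Lemma 3 to each posterior. This gives

$$J(i,r+\tau)-J(i+1,r)\le\tau\big(\eta v+2\Delta_i(r)/\eta\big).\tag{10}$$

For a bounded function $g\ge0$, the integral of $g(r)-g(r+\sigma)$ over any interval is at most $\sigma\sup g$. By Lemma 4 and (3), the average of $\Delta_i$ over any interval of length $\eta$ is therefore at most

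$$16\eta^2v+\frac{\sigma v}\eta\Big(3+\log\big(1+d/(\eta^4v)\big)\Big)\le17\eta^2v.$$

Now telescope:

$$J(0,1+r)-J(K,r)=\sum_{i=0}^{K-1}\big[J(i,r+(K-i)\tau)-J(i+1,r+(K-i-1)\tau)\big].$$

By (10), the average of this expression over $r\in[0,\eta]$ is at most $35\eta v$. Finally, $J(0,1)\le J(0,1+r)$ and $J(K,r)\le J(K,0)+\eta v/2$. ∎

## D Proof of Lemma 5

We have $\theta_h=\Gamma_h+D$ with $\mathbb E|D|^2\le h^2\epsilon$. The chain rule and (1) give (4).

For (5), first let $U$ take finitely many values. Put

$$\tilde Y_j=U-N_j+\frac{B(J_j)+\sqrt\eta\,B'(J_j)}{|J_j|}.$$

Then $\tilde Y_j-R_j=(\sqrt\eta\,B'(J_j)-D_j)/|J_j|$, where $\mathbb E|D_j|^2\le|J_j|^2\epsilon$. By (1),

$$I(S;\tilde Y\mid C)\le I(S;R\mid C)+\frac{h\epsilon}{2\eta}.$$

Let $h'=h/(1+\eta)$. Apply Proposition 1 to $\sqrt{h'}\,U$, with noises $-\sqrt{h'}N_j$ and second-moment bound $hv$. Using (2) to pass from $h'$ to $h$, we get

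$$I(U;\Gamma_h\mid C)-I(U;\tilde Y\mid C)\le37\eta hv.$$

The vector $\tilde Y$ is a function of $\Gamma_h$ and independent randomness. Also, $(\Gamma_h,\tilde Y)$ is independent of $(S,C)$ given $U$. Hence

$$I(S;\Gamma_h\mid C)-I(S;\tilde Y\mid C)=I(S;\Gamma_h\mid\tilde Y,C)\le I(U;\Gamma_h\mid\tilde Y,C)\le37\eta hv.$$

This proves (5) for such $U$.

For general $U$, approximate it in $L^2$ by its conditional expectations on finite partitions of $\mathbb R^d$. The readout $R$ is unchanged, the bound $v$ is preserved, and the value of $\epsilon$ converges. The joint laws of $(S,C,\Gamma_h)$ converge in total variation, so lower semicontinuity of relative entropy gives (5). ∎

## E Proof of Proposition 2

By Lemma 1, $\mathbb E|u_r|^2\le2mH$ for $r\le1-1/m$. In both applications of Lemma 5 below, the factor following $\lambda^2$ in (3) is at most $100m$, since $d/H\le2^L$. As $\lambda\le L$ and $1/\eta\ge m^3$, admissibility holds.

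*Step 1: The readouts before time $t$.* Let $C^0$ denote this group. Set $\eta=m^{-13}$ and $h=\eta^2s=m^{-32}$.

Let $S$ be a fresh Gaussian observation of $u_t$ at strength $s$. Since $u_t$ is a function of $\theta_t$, the path on $[0,t]$ is still a Brownian bridge given $(S,\theta_t)$. Moreover,

$$\mathbb E\,\mathrm{KL}(\mathbb P_{\theta_t\mid S}\,\|\,\mathcal N(0,tI))=\mathrm{KL}(\mathbb P_{\theta_t}\,\|\,\mathcal N(0,tI))+I(S;\theta_t)\le H+smH\le2H.$$

Let $\tilde u$ be the drift that Lemma 1 associates with this $S$. Then $\mathbb E|\tilde u_r|^2\le v_1:=4H/s$ for $r\le t-s$.

The interval $[t-2s,t-s]$ contains $\eta^{-2}$ blocks of length $h$, and martingale increments are orthogonal. So some multiple $t_1\in(t-2s,t-s]$ of $h$ satisfies

$$\mathbb E|\tilde u_{t_1}-\tilde u_{t_1-h}|^2\le\eta^2v_1.$$

Let $R^1,\dots,R^n$ be the readouts of the $n=t_1/h$ blocks of $[0,t_1]$. Let $Z^i$ be the increment of $\theta+\sqrt\eta\,B'$ over block $i$. We replace each $Z^i$ by $R^i$ in turn, conditioning on

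$$C=(R^1,\dots,R^{i-1},Z^{i+1},\dots,Z^n).$$

Given $S$, the pieces of $\theta$ on these blocks are exchangeable. We may therefore treat block $i$ as the last block, $[t_1-h,t_1]$. Then $C$ depends only on the earlier path and on independent noise. Lemma 5 applies with $U=\tilde u_{t_1-h}$, $v=v_1$ and $\epsilon=\eta^2v_1$. Subtracting (5) from (4) gives

$$I(S;Z^i\mid C)-I(S;R^i\mid C)\le38\eta hv_1.$$

Summing over $i$,

$$I(S;C^0)\ge I(S;\theta_{t_1}+\sqrt\eta\,B'_{t_1})-38\eta v_1.$$

By the bridge property, $\theta_{t_1}+\sqrt\eta\,B'_{t_1}$ has the same joint law with $S$ as $(1+\eta)\theta_{t_1/(1+\eta)}$. Since $t_1/(1+\eta)\ge t-3s$, its information about $S$ is at least $I(S;\theta_{t-3s})$.

The variable $S$ depends on everything else only through $u_t$. Therefore, by (2),

$$\begin{aligned}I(u_t;S\mid C^0)&=I(u_t;S)-I(S;C^0)\\&\le I(u_t;S\mid\theta_{t-3s})+38\eta v_1\\&\le\tfrac s2\,\epsilon_t+152\eta H/s.\end{aligned}\tag{11}$$

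*Step 2: The readouts after time $t$.* Now set $\eta=m^{-3}$ and $s_i=2^{-i}s$. Let $C^{i+1}$ consist of $C^i$ and the readout $R$ of the interval of length $s_i$. With $\Gamma$ denoting a fresh Gaussian observation of $u_t$, put

$$g_i=\frac2{s_i}I(u_t;\Gamma_{s_i}\mid C^i).$$

Inequality (11) says that $g_0\le\epsilon_t+304H/m$.

Let $S$ now be another fresh observation of $u_t$, at strength $s_{i+1}$. All the intervals lie in $[t,t+2s]$, where $\mathbb E|u_r-u_t|^2\le\epsilon_t$. The Brownian increments on interval $i$ are independent of $(S,u_t,C^i)$. Apply (5) with $U=u_t$ and $v=2mH$, and then apply (2) twice:

$$\begin{aligned}I(u_t;S\mid C^{i+1})&=I(u_t;S\mid C^i)-I(S;R\mid C^i)\\&\le I(u_t;S\mid\Gamma_{s_i},C^i)+74s_iH/m^2+s_im^3\epsilon_t/2\\&\le\tfrac{s_{i+1}}2\,g_i+74s_iH/m^2+s_im^3\epsilon_t/2.\end{aligned}$$

Thus $g_{i+1}\le g_i+296H/m^2+2m^3\epsilon_t$. After $m$ steps,

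$$g_m\le600H/m+3m^4\epsilon_t.$$

Since $C^m=C_t$, inequality (2) gives $\mathrm{mmse}(u_t\mid C_t,\chi_t)\le g_m$. ∎

## F Proof of Proposition 3

First run the algorithm with the true hints, and write $\hat u_t=\psi_t(C_t,\chi_t)$. Let $\nu'$ be the resulting error law.

Define $\bar u_r=\hat u_t$ for $r\in[t,t+s)$ with $t\in\mathcal T$, and $\bar u_r=0$ elsewhere. Lemma 1 gives

$$E-s\sum_t\hat u_t=B_1+D,\qquad D=\int_0^1(u_r-\bar u_r)\,dr,$$

where $B_1$ is exactly standard Gaussian.

Each martingale increment of length $s$ appears in at most five of the $\epsilon_t$. Hence $s\sum_t\epsilon_t\le5s\cdot2mH=10H/m^5$. By Proposition 2,

$$s\sum_t\mathbb E|u_t-\hat u_t|^2\le630H/m.$$

By Cauchy–Schwarz, the part of $D$ over the intervals $[t,t+s)$ has second moment at most $1280H/m$. The remaining times have measure at most $2/m$, so their part has second moment at most $4H/m$. Therefore $\mathbb E|D|^2\le2600H/m$.

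Compare $B_1+D+G/\sqrt{2L}$ with $B_1+G/\sqrt{2L}$, conditionally on $(B_1,D)$. Joint convexity of relative entropy gives

$$\mathrm{KL}\big(\nu'\,\big\|\,\mathcal N(0,(1+\tfrac1{2L})I)\big)\le L\,\mathbb E|D|^2\le H/2.$$

It remains to replace each $\chi_t$ by $\tilde\chi_t$. The relative entropy between the two joint laws of all the variables is

$$\sum_t2^{-m}s\,\mathbb E|u_t|^2/2\le2^{-m}md.$$

Since $2^m\ge2^Lm^3$, Pinsker's inequality bounds the total variation by $\gamma/(2L)$. ∎

## G Proof of Theorem 1

Subtract the known noise means. The component of $\mu$ orthogonal to the range of $\Sigma$ is then observed exactly, so we may assume that $\Sigma$ is invertible. Change coordinates so that $\Sigma=2I$, and average the samples in pairs. All noises now have covariance at most $I$.

Start from $O=\mu+N_1+G$. Its error law $\nu_0$ has relative entropy at most $d/2$ from $\mathcal N(0,I)$.

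Put $c_j=(1+1/(2L))^j$. Suppose that $j<L$ and that $\nu_j$ has relative entropy at most $2^{-j}d$ from $\mathcal N(0,c_jI)$. Rescale by $c_j^{-1/2}$, which keeps the noise covariances below $I$. Run Algorithm 1 for the rescaled $\nu_j$, and undo the scaling. Proposition 3 supplies a law $\nu_{j+1}$ satisfying the next bound.

Each round acts on the error by a Markov kernel that does not depend on $\mu$, and such kernels contract total variation. After $L$ rounds, the actual error is therefore within $\gamma/2$ of $\nu_L$. As $2^{-L}d\le\gamma^2/2$, Pinsker's inequality places $\nu_L$ within $\gamma/2$ of $\mathcal N(0,c_LI)$.

Finally, $c_L<2$, so we add independent $\mathcal N(0,(2-c_L)I)$ noise. The number of samples is at most $2(1+2Lm^{90})=O(L^{91})$. ∎

## H Proofs of Theorem 2 and Corollary 1

*Theorem 2.* Fix an adversary against $\mathsf{Gauss}$, which we may take to be deterministic. Put $n=\lceil4/\varepsilon\rceil$, $r^2=1/n$ and $\gamma'=\gamma/(2T)$.

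Whenever this adversary asks $\mathsf v$, ask $\mathsf v$ of $\mathsf{Alg}$ exactly $k$ times. By the delay assumption, the $k$ noise laws are known at the start of the batch, and the noises are conditionally independent.

Average the answers in groups of $n$ and apply Theorem 1. Conditionally on the secret and the past, the result is within $\gamma'$ of $\mathcal N(\mathcal F(\mathsf x,\mathsf v),r^2\Sigma(\mathsf v))$. Add fresh $\mathcal N(0,(1-r^2)\Sigma(\mathsf v))$ noise and pass the sum to the adversary. The total variation over all $T$ rounds is at most $T\gamma'$, which proves the additive bound.

For the multiplicative bound, put $p=1-2/n$, so that $1/p\le1+\varepsilon$. Let $Z$ be any vector whose law is within $\gamma'$ of the standard Gaussian law. The overlap of the two laws has a density $g\le1$ with respect to the Gaussian, and $\mathbb E\sqrt{g(G)}\ge\mathbb Eg(G)\ge1-\gamma'$. Lemma 2 with $q=1/2$ gives, for every $f\ge0$,

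$$\mathbb Ef(rZ+\sqrt{1-r^2}\,G')\ge(1-\gamma')^2\,(\mathbb Ef(G)^p)^{1/p}.\tag{12}$$

Let $w_t$ be the success probability against $\mathsf{Gauss}$, given the secret and the first $t$ answers. We claim that, given the secret and any real history producing these answers, our adversary succeeds with probability at least

$$(1-\gamma')^{2(T-t)}\,w_t^{1/p}.$$

This holds at $t=T$. The backward induction step is (12), applied to $f=w_{t+1}^{1/p}$ as a function of the next normalized noise.

At $t=0$, average over the secret. Jensen's inequality and $(1-\gamma')^{2T}\ge1-\gamma$ give the second bound. ∎

*Corollary 1.* Form $k$ disjoint groups of $\lfloor T/k\rfloor\ge T/(2k)$ traces and average each group. Theorem 1 produces $\mathcal N(\mathcal F(\mathsf x),2k\Sigma/T)$ up to error $\gamma$. This is the law of the mean of $T$ traces with $\mathcal N(0,2k\Sigma)$ noise. The deviations of those traces from their mean are independent of the mean and of $\mathsf x$, so they can be sampled separately. ∎

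## I Proof of Theorem 3

Let $h^2=8\log(d/\gamma)$ and $p=1/(4h^2)$. Give the noise independent coordinates, each equal to $hj$ with probability $(1-p)p^j$ for $j=0,1,\dots$. Each coordinate has variance $h^2p/(1-p)^2\le1$.

Let $\mathbb P_i$ be the law of $k$ samples when $\mu=he_i$, and let $\mathbb P_0$ be their law when $\mu=0$. Comparing probability masses gives

$$\mathbb P_i\le p^{-k}\,\mathbb P_0.\tag{13}$$

Let $\mathcal A_i$ be the event that coordinate $i$ is the only coordinate exceeding $h/2$. These events are disjoint. A standard Gaussian exceeds $h/2$ with probability at most $\gamma/d$. Hence $\mathcal N(he_i,I)$ gives $\mathcal A_i$ probability at least $1-\gamma$, while $\mathcal N(0,I)$ gives their union probability at most $\gamma$.

Apply a simulator with error $\gamma$ and sum (13) over $i$:

$$d/2\le\sum_i\mathbb P_i(\mathsf{Sim}\in\mathcal A_i)\le p^{-k}\cdot2\gamma.$$

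This is the stated bound on $k$.

For the second claim, take $\mathcal F(i)=he_i$. The events $\mathcal A_i$ identify $i$ from one Gaussian trace with probability at least $1-\gamma$. By (13), every decision rule based on $k$ traces under our noise succeeds with probability at most $p^{-k}/d$. ∎
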